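# Model Collapse from One Gaussian Identity: A Short Proof for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model fitted to labels produced by earlier models inherits their errors. Dohmatob, Feng and Kempe (2024) quantified this with an analytic formula for the test error, which they derived from deterministic equivalents of random matrix theory. We give a short, self-contained proof based on one exact identity for a scalar random variable. The proof has an explicit relative error, and it treats every covariance and every ridge parameter, including zero, in the same way. The scaling law for power-law spectra follows as a corollary. One clause of the original theorem, an inequality between bias terms, is false in general. We give a counterexample and a formula that decides when the inequality holds.

## 1. Introduction

*Model collapse* is the loss of accuracy that occurs when successive models are trained on their predecessors' output (Shumailov et al., 2023). Dohmatob, Feng and Kempe (2024), henceforth DFK, analyzed it for linear regression with Gaussian inputs. After $n$ rounds of relabelling with noise level $\sigma_0^2$, a ridge predictor has test error
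$$E_{test}=\widetilde{Bias}+Var+n\sigma_0^2\rho .$$

This decomposition, their Main Result I, is elementary. The substance is in Main Result II, which evaluates $\rho$ from the input covariance $\Sigma$. Its proof imports one-resolvent and two-resolvent deterministic equivalents from Bach (2023), which rest on the generalized Marchenko–Pastur theorem. It then differentiates an asymptotic equivalence in an auxiliary ridge parameter and sends that parameter to zero. For sample sizes not proportional to the dimension, DFK appeal to the local laws of Knowles and Yin (2017).

We replace this chain by a direct calculation. The tools are rotation invariance of the Gaussian, integration by parts, the Sherman–Morrison formula and Hölder's inequality.

**Summary of Main Contributions.** Let $d$ be the dimension, $T$ the downstream sample size, and $T_0$ the sample size of each relabelling round.

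*(1) A Short Proof of the Test Error Formula.* Let $X$ be the design, let $G=(XX^\top+T\lambda I)^{-1}$, and let $q=z^\top Gz$ for an independent standard Gaussian vector $z$. Rotating $z$ into each column of $X$ gives, for test functions $\varphi$,
$$\mathbb E\big[(F(q)-T+\theta)\,\varphi(q)\big]=2\,\mathbb E\big[q\varphi'(q)\big],\qquad 0\le\theta\le1. \tag{1}$$
Here $F$ is an explicit increasing function, and the root of $F=T$ is the reciprocal of the usual effective ridge $\kappa$. One choice of $\varphi$ shows that $q$ is close to $1/\kappa$. Locating the fixed point and proving concentration around it are thus a single step. The second-order quantities, $\rho$ among them, then follow from one linear equation.

*(2) Fewer Hypotheses.* The relative error is $O(N^{-1/2})$, where $N=T-\mathrm{df}_2(\kappa)$ is a denominator that already appears in the formula. There is a similar term for the generator. No bound on the aspect ratio or the condition number is needed, so the theorem also applies to power-law spectra (Section 5).

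*(3) Two Corrections.* Main Result II cannot be proved exactly as printed. Its formula for $\rho$ needs $|T_0-d|\to\infty$, and its inequality $\widetilde{Bias}\ge Bias+\Delta Bias$ can fail for anisotropic $\Sigma$. Section 4.4 gives both counterexamples, and Theorem 4.3(c) replaces the inequality. We prove the rest of Main Results I and II in full.

## 2. Review of Literature

**Model Collapse.** The model, the formula for $\rho$ and the scaling law are due to DFK. So is the unrolling argument in Appendix A.1, which we repeat for completeness. Ildiz et al. (2024) and Wu et al. (2026) analyze related two-stage regressions and show that training on a model's labels can be beneficial. Example 4.5 is in the same spirit.

**Ridge Regression with Gaussian Design.** The closest rigorous work is that of Jacot et al. (2020). They estimate the mean and variance of the predictor along each eigenvector, at finite size, through concentration of the Stieltjes transform. Their relative error for the variance is polynomial in $\operatorname{tr}\Sigma/(\lambda\sqrt T)$, so it does not cover the ridgeless generator needed here. Simon et al. (2021) derive the same formulae non-rigorously by removing one eigenmode at a time and using a conservation law. From this line of work we take the entrywise viewpoint, the sign symmetry, the removal of columns, and the conservation law, which is the first identity in (8).

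**Deterministic Equivalents.** Cheng and Montanari (2022) and Misiakiewicz and Saeed (2024) prove dimension-free multiplicative equivalents. Their results allow non-Gaussian features and hold with high probability, and their proofs are much longer. Stark and Dörnemann (2026) treat one and two resolvents under fourth-moment assumptions, in the proportional regime and with the ridge bounded away from zero. The theorem of DFK concerns expectations under a Gaussian law, and our proof uses both of these facts.

**Gaussian Identities.** Integration by parts is a standard tool for random matrices (Pastur and Shcherbina, 2011). Yaskov (2015) adds an independent column in his short proof of the Marchenko–Pastur theorem. Infinitesimal rotations and moment recursions are familiar from Stein's method (Meckes, 2008; Chatterjee, 2007). To our knowledge, identity (1) and its use here are new.

## 3. Theoretical Setup

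**Notations.** The symbol $O(\cdot)$ hides an absolute constant. We write $f\simeq g$ if $f=(1+o(1))g$, and use $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on the sizes of the problem. All estimators below are orthogonally equivariant, so we work in an eigenbasis of the covariance:
$$\Sigma=\operatorname{diag}(s_1,\dots,s_d),\quad s_j>0,\qquad w_0=(c_1,\dots,c_d)^\top .$$

**The Synthetic Data Generator.** Starting from the ground truth $\widehat w_0=w_0$, set
$$\widehat w_{m+1}=X_m^\dagger(X_m\widehat w_m+E_m),\qquad 0\le m<n .$$
Each $X_m\in\mathbb R^{T_0\times d}$ has iid $N(0,\Sigma)$ rows, and $E_m\sim N(0,\sigma_0^2I)$. As in DFK, the designs $X_0,\dots,X_{n-1}$ are either independent or all equal. Write
$$P_m=X_m^\dagger X_m,\qquad Q=P_{n-1}\cdots P_0,\qquad \overline Q_m=P_{n-1}\cdots P_{m+1}X_m^\dagger,\qquad W_0=X_0^\dagger X_0^{\dagger\top}.$$

**The Downstream Model.** Draw a fresh design $X\in\mathbb R^{T\times d}$ with iid $N(0,\Sigma)$ rows, and noise $E\sim N(0,\sigma^2I)$. All noise vectors are independent of each other and of the designs. The ridge predictor is
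$$\widehat w_n^{pred}=L(X\widehat w_n+E),\qquad L=X^\top(XX^\top+T\lambda I)^{-1},$$
with $L=X^\dagger$ if $\lambda=0$. Its test error is $E_{test}=\mathbb E\|\widehat w_n^{pred}-w_0\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. Put
$$A=LX,\qquad B=I-A,\qquad W=LL^\top,\qquad H=\mathbb E[A\Sigma A].$$
The matrix $A$ is called $\widehat\Sigma R$ in DFK. It is symmetric, with $0\preceq A\preceq I$. Finally, define
$$\begin{aligned}
Bias&=\mathbb E\|Bw_0\|_\Sigma^2, & Var&=\sigma^2\,\mathbb E\operatorname{tr}\Sigma W,\\
\widetilde{Bias}&=\mathbb E\|AQw_0-w_0\|_\Sigma^2,\qquad & \Delta Bias&=\mathbb E\|A(I-Q)w_0\|_\Sigma^2 .
\end{aligned}$$

## 4. Characterization of the Test Error

The proofs for this section are in Appendix A.

### 4.1 Warm-up: The Exact Decomposition

**Theorem 4.1** (DFK, Main Result I). *For all $n\ge1$ and $\lambda\ge0$,*
$$E_{test}=\widetilde{Bias}+Var+n\sigma_0^2\rho,\qquad \rho:=\frac1n\sum_{m=0}^{n-1}\mathbb E\operatorname{tr}\big(\overline Q_m\overline Q_m^\top H\big). \tag{2}$$
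*If $T_0\ge d$, then $\widetilde{Bias}=Bias$ and $\Delta Bias=0$. If $T_0\ge d+2$, then $\rho=\operatorname{tr}(\Sigma^{-1}H)/(T_0-d-1)$.*

### 4.2 The Entries of the Ridge Operator

Let $\mathrm{df}_k(t)=\sum_j s_j^k/(s_j+t)^k$. For $\lambda>0$, the effective ridge $\kappa=\kappa(\lambda,T)$ is the unique positive solution of
$$T\lambda/\kappa+\mathrm{df}_1(\kappa)=T. \tag{3}$$
It increases with $\lambda$, and $\kappa(0,T)$ denotes its limit as $\lambda\downarrow0$. This limit is $0$ if $T\ge d$, and it solves $\mathrm{df}_1(\kappa)=T$ otherwise. Set
$$a_j=\frac{s_j}{s_j+\kappa},\qquad b_j=\frac{\kappa}{s_j+\kappa},\qquad N=T-\mathrm{df}_2(\kappa),\qquad \mu=\frac{\kappa\,\mathrm{df}_2(\kappa)}{N}.$$
For the generator, set $\kappa_0=\kappa(0,T_0)$ and $N_0=T_0-\mathrm{df}_2(\kappa_0)$. We write $f\approx g$ to mean $f=(1+O(N^{-1/2}))\,g$.

**Proposition 4.2.** *There is an absolute constant $C$ such that, if $\lambda\ge0$ and $N\ge C$, then for every $j$ and every $i\ne j$,*
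$$\mathbb EA_{jj}^2\approx a_j^2,\qquad \mathbb EA_{jj}B_{jj}\approx a_jb_j,\qquad \mathbb EB_{jj}^2\approx b_j^2,$$
$$\mathbb EA_{ij}^2\approx\frac{a_ib_i\,a_jb_j}{N},\qquad \mathbb EW_{jj}\approx\frac{s_j}{(s_j+\kappa)^2N}.$$

This proposition replaces all the random matrix theory used by DFK. The main theorem follows by summing these entries.

### 4.3 Main Result: The Analytic Formula

**Theorem 4.3** (DFK, Main Result II, in finite-sample and corrected form). *Let $n\ge1$, $\lambda\ge0$ and $N\ge C$, where $C$ is an absolute constant. The terms of (2) satisfy the following.*

*(a) The clean bias and variance are*
$$Bias\approx\frac{\kappa^2\,w_0^\top\Sigma(\Sigma+\kappa I)^{-2}w_0}{1-\mathrm{df}_2(\kappa)/T},\qquad Var\approx\frac{\sigma^2\,\mathrm{df}_2(\kappa)}{T-\mathrm{df}_2(\kappa)}.$$

*(b) Suppose that $T_0\ge d$ or that the $X_m$ are all equal. If $N_0\ge C$, then $\rho=\big(1+O(N^{-1/2}+N_0^{-1/2})\big)\,\overline\rho$, where*
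$$\overline\rho=\frac{\operatorname{tr}\Sigma^4(\Sigma+\kappa_0I)^{-2}(\Sigma+\kappa I)^{-2}}{T_0-\mathrm{df}_2(\kappa_0)}+\frac{\kappa^2\operatorname{tr}\Sigma^2(\Sigma+\kappa_0I)^{-2}(\Sigma+\kappa I)^{-2}}{T_0-\mathrm{df}_2(\kappa_0)}\cdot\frac{\mathrm{df}_2(\kappa)}{T-\mathrm{df}_2(\kappa)} .$$

*(c) With $\pi_j=1-\mathbb EQ_{jj}\ge0$,*
$$\widetilde{Bias}=\big(1+O(N^{-1/2})\big)(Bias+\Delta Bias)+\Gamma,\qquad \Gamma:=2\sum_j\pi_jc_j^2\,a_jb_j\,(s_j-\mu).$$

**Recovering the Asymptotic Statement.** DFK take $\lambda>0$, keep $\|\Sigma\|_{op}$ and $\|\Sigma^{-1}\|_{op}$ bounded, and let $T,d\to\infty$ with $\log T\asymp\log d$. Lemma C.1 then gives $N\gtrsim T$ and $N_0\gtrsim\min(T_0,|T_0-d|)$. Hence $\rho\simeq\overline\rho$, uniformly in $n$, whenever $|T_0-d|\to\infty$. (Lemma C.2 covers the degenerate case of bounded $T_0$.) The ridge may also vary with $T$, or be zero, provided that $T\lambda\to\infty$ or $|T-d|\to\infty$.

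By (c), the inequality $\widetilde{Bias}\ge(1-o(1))(Bias+\Delta Bias)$ holds exactly when $\Gamma\ge-o(Bias+\Delta Bias)$. It therefore holds for every $w_0$ if $\mu\le\min_js_j$. This includes isotropic covariances, because
$$N\mu=\sum_js_ja_jb_j\qquad\text{and}\qquad\sum_ja_jb_j=\mathrm{df}_1(\kappa)-\mathrm{df}_2(\kappa)\le N .$$
For $T_0\ge d$, Theorem 4.1 gives exact equality.

**Remark 4.4.** Part (b), like the original, omits independent designs with $T_0<d$. Proposition 4.2 handles these too. Let $M_{ij}=\mathbb E(P_0)_{ij}^2$ and $\omega_j=\mathbb E(W_0)_{jj}$. The sign symmetry of Appendix A.1 gives $\mathbb E[P_0\operatorname{diag}(v)P_0]=\operatorname{diag}(Mv)$, so
$$\rho=\frac1n\sum_{m=0}^{n-1}\sum_jH_{jj}\,(M^m\omega)_j .$$
All entries here are nonnegative, and the proposition and (13) evaluate each one with a small relative error.

### 4.4 Why the Corrections Are Needed

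If $T_0=d+2$, then $\overline\rho$ has denominator $T_0-d=2$, whereas the exact denominator in Theorem 4.1 is $1$. By (13), $\rho\simeq2\overline\rho$. So the condition $|T_0-d|\to\infty$ cannot be dropped.

The bias inequality fails even in the proportional regime with a fixed ridge.

**Example 4.5.** Take $T=d$, $T_0=d/10^4$ and $\lambda=1/2$. Let $\Sigma$ have eigenvalues $9$ and $1/9$, each with multiplicity $d/2$. Let $w_0=e_j$, where $s_j=1/9$. Then $\kappa=1$ and $\mathrm{df}_2(\kappa)=0.41d$, so part (a) gives
$$Bias\to 9/59>0.152 .$$
Since $\operatorname{tr}P_0=T_0$ and the $d/2$ coordinates with eigenvalue $1/9$ are exchangeable, $\mathbb E\|Qw_0\|^2\le\mathbb E(P_0)_{jj}\le2\cdot10^{-4}$. Also $\|w_0\|_\Sigma=1/3$ and $\|\Sigma^{1/2}A\|_{op}\le3$. The triangle inequality gives
$$\widetilde{Bias}\le\big(1/3+3\sqrt{2\cdot10^{-4}}\big)^2<0.142 .$$
Thus even $\widetilde{Bias}\ge Bias$ fails for large $d$, for every $n\ge1$.

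## 5. The Case of Power-Law Spectra

A power-law covariance has unbounded condition number, so it lies outside the limit in which DFK state Main Result II. Theorem 4.3 applies to it directly. The proof of the following corollary is in Appendix B.

**Corollary 5.1** (DFK, Main Result III). *Suppose that $s_j\asymp j^{-\beta}$ and $c_j^2\asymp j^{-1-\beta(2r-1)}$, with $\beta>1$, $r>0$ and $r\neq1$. Let $\lambda\asymp T^{-\ell}$ with $0\le\ell<\beta$. Assume $d\gtrsim T^{\ell/\beta}$ and $T_0\ge d+2$, and put $\phi_0=d/T_0$. As $T\to\infty$,*
$$E_{test}\asymp T^{-2\ell\min(r,1)}+\Big(\sigma^2+\frac{n\sigma_0^2}{1-\phi_0}\max(T/T_0,\phi_0)\Big)T^{-(1-\ell/\beta)} .$$
*For $r=1$, the first term is multiplied by $\log(2T^{\ell/\beta})$.*

The two-sided condition on $c_j$ and the conditions $r>0$ and $d\gtrsim T^{\ell/\beta}$ are used implicitly in the proof in DFK. Their statement omits the logarithm at $r=1$.

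## 6. Concluding Remarks

The analytic description of model collapse in regression follows from one scalar identity, and its accuracy depends only on $N$ and $N_0$. The argument uses Gaussian inputs in an essential way, so it does not replace universality results. We have not tried to optimize the rate $N^{-1/2}$.

# Appendix

## A. Proofs of the Test Error Formulae

### A.1 Proof of Theorem 4.1 (Exact Decomposition)

Unrolling $\widehat w_{m+1}=P_m\widehat w_m+X_m^\dagger E_m$ gives
$$\widehat w_n^{pred}-w_0=(AQw_0-w_0)+LE+\sum_{m=0}^{n-1}A\overline Q_mE_m .$$
Given the designs, the noise terms are centered and independent. Taking the mean square, and using that $X$ is independent of the $X_m$, proves (2). If $T_0\ge d$, then every $P_m$ equals $I$ almost surely, and so $Q=I$.

**Sign symmetry.** Let $J$ be a diagonal matrix of signs. Multiplying every design on the right by $J$ preserves their joint law and conjugates $A,B,W,W_0,P_m,Q$ by $J$. Since $J$ commutes with $\Sigma$, the matrices $H$, $\mathbb E[A\Sigma B]$, $\mathbb E[B\Sigma B]$ and $\mathbb EQ$ are diagonal.

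If $T_0\ge d$ or the $X_m$ are all equal, then $\overline Q_m=X_m^\dagger$. Hence
$$\rho=\sum_jH_{jj}\,\mathbb E(W_0)_{jj}. \tag{4}$$
For $T_0\ge d+2$ we have $W_0=(X_0^\top X_0)^{-1}$. Then $1/(W_0)_{jj}$ is the squared distance from column $j$ of $X_0$ to the span of the other columns, and it has the law of $s_j\chi^2_{T_0-d+1}$. Thus $\mathbb E(W_0)_{jj}=1/(s_j(T_0-d-1))$, which gives the last claim. ∎

### A.2 Proof of Proposition 4.2 (Entries of the Ridge Operator)

It suffices to treat $\lambda>0$. Indeed, as $\lambda\downarrow0$, the numbers $\kappa$ and $N$ decrease to their values at $0$, the matrix $A$ converges boundedly to $X^\dagger X$, and $W_{jj}$ increases to $(X^\dagger X^{\dagger\top})_{jj}$.

We may also assume $\kappa=1$. Dividing $\Sigma$ and $\lambda$ by $\kappa$ leaves $A,a_j,b_j,N$ unchanged and multiplies $W$ by $\kappa$.

Write the columns of $X$ as $\sqrt{s_j}\,z_j$, with $z_j$ iid $N(0,I_T)$. Set
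$$\tau=T\lambda,\qquad K=\tau I+\sum_js_jz_jz_j^\top,\qquad G=K^{-1},\qquad F(t)=\tau t+\sum_j\frac{s_jt}{1+s_jt}.$$
Then
$$A_{ij}=\sqrt{s_is_j}\;z_i^\top Gz_j,\qquad W_{jj}=s_j\|Gz_j\|^2. \tag{5}$$
Since $\kappa=1$, we have $b_j=1/(1+s_j)$ and $a_j=s_jb_j$, and (3) gives
$$F(1)=T,\qquad N=\tau+\sum_js_jb_j^2. \tag{6}$$

#### A.2.1 The Identity

**Lemma A.1.** *Let $z\sim N(0,I_T)$ be independent of $G$, and let $q=z^\top Gz$. For any positive $\tau,s_1,\dots,s_d$, there is a random variable $\theta\in[0,1]$ such that*
$$\mathbb E\big[(F(q)-T+\theta)\varphi(q)\big]=2\,\mathbb E\big[q\varphi'(q)\big] \tag{7}$$
*for every $\varphi\in C^1(0,\infty)$ with $(1+q)\varphi(q)$ and $q\varphi'(q)$ integrable.*

*Proof.* Put $g_j=z_j^\top Gz_j$ and $h_j=z^\top Gz_j$. Expanding $K$ in $\operatorname{tr}GK=T$ and in $z^\top GKGz=q$ gives
$$\tau\operatorname{tr}G+\sum_js_jg_j=T,\qquad \tau\|Gz\|^2+\sum_js_jh_j^2=q. \tag{8}$$

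First let $\varphi$ have compact support. The rotations
$$(z,z_j)\mapsto(z\cos t+z_j\sin t,\ z_j\cos t-z\sin t)$$
preserve the joint law of all the vectors. Let $D$ denote the derivative at $t=0$. Then $DK=-s_j(zz_j^\top+z_jz^\top)$ and $DG=-G(DK)G$, so
$$Dq=2h_j(1+s_jq),\qquad Dh_j=(1+s_jq)g_j-q+s_jh_j^2 .$$
For $f=s_jh_j\varphi(q)/(1+s_jq)$, this gives
$$Df=\Big(s_jg_j-\frac{s_jq+s_j^2h_j^2}{1+s_jq}\Big)\varphi(q)+2s_jh_j^2\varphi'(q).$$
Both $f$ and $Df$ are bounded, by (8). Invariance therefore gives $\mathbb E\,Df=0$, that is,
$$\mathbb E\Big[\Big(\frac{s_jq}{1+s_jq}-s_jg_j+\frac{s_j^2h_j^2}{1+s_jq}\Big)\varphi(q)\Big]=2\,\mathbb E\big[s_jh_j^2\varphi'(q)\big].$$
Gaussian integration by parts in $z$ gives
$$\mathbb E\big[(\tau q-\tau\operatorname{tr}G)\varphi(q)\big]=2\,\mathbb E\big[\tau\|Gz\|^2\varphi'(q)\big].$$
Add these $d+1$ equations and use (8). The result is (7), with
$$0\le\theta:=\sum_j\frac{s_j^2h_j^2}{1+s_jq}\le\frac1q\sum_js_jh_j^2\le1 .$$

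For general $\varphi$, apply this to $\varphi(q)\psi(\delta\log q)$, where $\psi$ is a smooth bump function with $\psi(0)=1$. Then let $\delta\to0$, using dominated convergence. ∎

#### A.2.2 Concentration

Put $\varepsilon=N^{-1/2}$. For a random variable $\xi$, write $\xi=O_*(\varepsilon^m)$ if for each $p\ge1$ there is a constant $C_p$, depending only on $p$, such that $\|\xi\|_{L^p}\le C_p\varepsilon^m$ whenever $N\ge C_p$. By Hölder's inequality, such bounds multiply. The proof uses only finitely many values of $p$.

For a set $S$ of at most two indices, let $G_S=(K-\sum_{j\in S}s_jz_jz_j^\top)^{-1}$.

**Lemma A.2.** *Let $z\sim N(0,I_T)$ be independent of $G_S$, and let $q=z^\top G_Sz$. Then $q$ and $1/q$ are both $1+O_*(\varepsilon)$.*

*Proof.* Removing the columns in $S$ lowers $F$ by at most $2$. So (7) holds for this $q$, with the original $F$ and with $|\theta|\le2$.

Set $u=(q-1)^2/q$ and $y=q-1/q$. With primes denoting $d/dq$,
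$$y^2=u(u+4),\qquad qu'=y,\qquad qy'=u+2 .$$
By (6) and the bound $1+s_jq\le(1+s_j)(1+q)$,
$$(F(q)-T)\,y=(q-1)\,y\,\Big(\tau+\sum_j\frac{s_jb_j}{1+s_jq}\Big)\ge\frac{(q-1)\,y}{1+q}\,N=Nu .$$

Let $k\ge1$ be an integer with $N\ge4k+4$, and take $\varphi=yu^{k-1}$. This is a linear combination of $q^{-k},\dots,q^k$. It is admissible in (7), because $\|z\|^2/\|G_S^{-1}\|_{op}\le q\le\|z\|^2/\tau$ and $T\ge N>2k$. We have
$$|\varphi|\le(u+4)u^{k-1},\qquad q\varphi'\le k(u+4)u^{k-1}.$$
So (7) gives
$$N\,\mathbb Eu^k\le(2k+2)\,\mathbb E\big[(u+4)u^{k-1}\big],\qquad\text{and hence}\qquad \mathbb Eu^k\le\frac{16(k+1)}{N}\,\mathbb Eu^{k-1}.$$
By induction, $u=O_*(\varepsilon^2)$, and therefore $y=O_*(\varepsilon)$. Finally, $|q-1|$ and $|1/q-1|$ are both at most $|y|$. ∎

#### A.2.3 Reading Off the Entries

**Size of $G_S$.** Given $G_S$, the variance of $q$ is $2\|G_S\|_F^2$. This is at most $\mathbb E[(q-1)^2\mid G_S]$, which is $O_*(\varepsilon^2)$ by Lemma A.2. Thus, for distinct $i,j\in S$,
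$$\|G_S\|_F,\quad\|G_Sz_j\|,\quad z_i^\top G_Sz_j\quad\text{are }O_*(\varepsilon)\text{ and have the same mean square.} \tag{9}$$
The first bound holds for every $S$, and the second for every $S$ containing $j$. To see the second, note that given $G_S$, the variable $\|G_Sz_j\|^2$ is a combination of $\chi_1^2$ variables with nonnegative weights summing to $\|G_S\|_F^2$. The third quantity is $\|G_Sz_j\|$ times an independent standard normal.

**Removing a column.** Let $j\in S$ and $q=z_j^\top G_Sz_j$. The number $1/(1+s_jq)$ lies between $b_j$ and $b_j/q$. The Sherman–Morrison formula, Lemma A.2 and (9) therefore give
$$G_{S\setminus\{j\}}\,z_j=\frac{G_Sz_j}{1+s_jq}=b_j\big(1+O_*(\varepsilon)\big)\,G_Sz_j, \tag{10}$$
$$\|G_S-G_{S\setminus\{j\}}\|_F=\frac{s_j\|G_Sz_j\|^2}{1+s_jq}\le\frac{\|G_Sz_j\|^2}{q}=O_*(\varepsilon^2). \tag{11}$$
With $S=\{j\}$, we obtain
$$A_{jj}=\frac{s_jq}{1+s_jq}=a_j\big(1+O_*(\varepsilon)\big),\qquad B_{jj}=\frac1{1+s_jq}=b_j\big(1+O_*(\varepsilon)\big).$$
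This proves the first three claims.

**One linear equation.** Let $\gamma=\mathbb E\|G\|_F^2$. By (9) and (11), $\mathbb E\|G_S\|_F^2=\gamma+O(\varepsilon^3)$. Apply (10) once to $Gz_j$ and twice to $z_i^\top Gz_j$, and then use (9):
$$\mathbb E\|Gz_j\|^2=b_j^2\big(\gamma+O(\varepsilon^3)\big),\qquad \mathbb E(z_i^\top Gz_j)^2=b_i^2b_j^2\big(\gamma+O(\varepsilon^3)\big). \tag{12}$$
To find $\gamma$, take expectations in
$$\operatorname{tr}G=\operatorname{tr}GKG=\tau\|G\|_F^2+\sum_js_j\|Gz_j\|^2 .$$
The left side has mean $1+O(\varepsilon)$, by Lemma A.2 with $S=\emptyset$. The right side has mean $N(\gamma+O(\varepsilon^3))$, by (6) and (12). Hence $\gamma=(1+O(\varepsilon))/N$. Substituting into (12) and (5) proves the last two claims. ∎

### A.3 Proof of Theorem 4.3 (Analytic Formula)

We return to general $\kappa$. Since $s_ib_i=\kappa a_i$, we have $\sum_is_ia_ib_i=N\mu$ and $\mu a_jb_j=s_jb_j^2\,\mathrm{df}_2(\kappa)/N$. Proposition 4.2 gives
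$$\sum_{i\ne j}s_i\,\mathbb EA_{ij}^2\approx\mu a_jb_j-s_ja_j^2b_j^2/N .$$
The last term is at most $1/N$ times each of $s_ja_j^2$, $s_jb_j^2$ and $s_ja_jb_j$. Add the diagonal terms, using $B_{ij}=-A_{ij}$ for $i\neq j$:
$$H_{jj}\approx s_ja_j^2+\mu a_jb_j=s_j\Big(a_j^2+b_j^2\,\frac{\mathrm{df}_2(\kappa)}N\Big), \tag{13}$$
$$\mathbb E(B\Sigma B)_{jj}\approx s_jb_j^2+\mu a_jb_j=s_jb_j^2\,\frac TN, \tag{14}$$
$$\mathbb E(A\Sigma B)_{jj}=a_jb_j(s_j-\mu)+O(\varepsilon)\,a_jb_j(s_j+\mu). \tag{15}$$

**The clean terms.** We have $Bias=\sum_jc_j^2\,\mathbb E(B\Sigma B)_{jj}$ and $Var=\sigma^2\sum_js_j\,\mathbb EW_{jj}$. Part (a) follows from (14) and Proposition 4.2.

**The $\rho$ term.** Proposition 4.2, applied to $X_0$ with zero ridge, gives
$$\mathbb E(W_0)_{jj}=\big(1+O(N_0^{-1/2})\big)\frac{s_j}{(s_j+\kappa_0)^2N_0}.$$
Insert this and (13) into (4). All terms are nonnegative, so part (b) follows.

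**The bias term.** Expand the square of $w_0-AQw_0=Bw_0+A(I-Q)w_0$. By independence and sign symmetry,
$$\widetilde{Bias}=Bias+\Delta Bias+2\sum_j\pi_jc_j^2\,\mathbb E(A\Sigma B)_{jj}.$$
Here $0\le\pi_j\le2$, because $\|Q\|_{op}\le1$. By (15), the last term equals $\Gamma$ up to $O(\varepsilon)$ times
$$\sum_j\pi_jc_j^2a_jb_j(s_j+\mu)\le2\sum_jc_j^2\big(s_jb_j^2+\mu a_jb_j\big)+\sum_j\pi_j^2c_j^2s_ja_j^2 ,$$
where we used $\pi_ja_jb_j\le b_j^2+\pi_j^2a_j^2$. The first sum on the right is $O(Bias)$, by (14). The second is $O(\Delta Bias)$, by (13) and Jensen's inequality:
$$\Delta Bias=\sum_jH_{jj}\,\mathbb E\big[((I-Q)w_0)_j^2\big]\ge\sum_jH_{jj}\,\pi_j^2c_j^2 .$$
This proves part (c). ∎

## B. Proof of Corollary 5.1 (Power-Law Spectrum)

Let $k=T^{\ell/\beta}$, so that $1\le k=o(T)$. Since $\mathrm{df}_1(\kappa)\le\mathrm{df}_1(\lambda)\lesssim k$, equation (3) gives $\kappa\simeq\lambda$, and $N\simeq T$. Therefore
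$$a_j\asymp\min\big(1,(k/j)^\beta\big),\qquad b_j\asymp\min\big(1,(j/k)^\beta\big).$$
As $d\gtrsim k$, we get $\sum_ja_j^2\asymp k$ and $\sum_jb_j^2\asymp d$.

Theorem 4.3(a) now gives $Var\asymp\sigma^2k/T$. Splitting the sum at $j=k$, it also gives
$$Bias\asymp\sum_{j\le d}j^{-1-2\beta r}\min\big(1,(j/k)^{2\beta}\big)\asymp k^{-2\beta\min(r,1)},$$
with an extra factor $\log(2k)$ if $r=1$. By Theorem 4.1 and (13), $\widetilde{Bias}=Bias$ and
$$\rho\asymp\frac{k+dk/T}{T_0-d}=\frac{T/T_0+\phi_0}{1-\phi_0}\cdot\frac kT .$$
Substituting into (2) completes the proof. ∎

## C. Auxiliary Lemmas

These two lemmas serve only to compare our hypotheses with those of DFK.

**Lemma C.1.** *Let $\nu=\max_js_j/\min_js_j$. For every $\lambda\ge0$,*
$$N\ge\frac{T\lambda}{\lambda+\|\Sigma\|_{op}}\qquad\text{and}\qquad N\ge\frac{\min(T,|T-d|)}{2\nu}.$$

*Proof.* Since $\sum_ja_j\le T$, we have $\mathrm{df}_2(\kappa)\le T\max_ja_j$, that is, $N\ge T\min_jb_j$. The first bound follows from $\kappa\ge\lambda$.

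If $T\ge d$, then $N\ge T-d$. If $T<d$, then $\sum_jb_j\ge d-T$ and $\max_jb_j\le\nu\min_jb_j$, so $N\ge T(d-T)/(\nu d)$. Each case gives the second bound. ∎

**Lemma C.2.** *Fix $T_0$, and let $d,N\to\infty$ with $\|\Sigma\|_{op}$ and $\|\Sigma^{-1}\|_{op}$ bounded. If the $X_m$ are all equal, then $\rho\simeq\overline\rho$.*

*Proof.* Let $t=\operatorname{tr}\Sigma\asymp d$. From $\mathrm{df}_1(\kappa_0)=T_0$ we get $\kappa_0\simeq t/T_0$ and $N_0\to T_0$.

By the law of large numbers, $t(X_0X_0^\top)^{-1}\to I$ in probability. The convergence also holds in every $L^p$, because $\operatorname{tr}(X_0X_0^\top)^{-1}$ is at most $\|\Sigma^{-1}\|_{op}$ times a sum of $T_0$ inverse $\chi^2_{d-T_0+1}$ variables. Formula (5), applied to $X_0$, then gives
$$\mathbb E(W_0)_{jj}\simeq\frac{s_jT_0}{t^2}\simeq\frac{s_j}{(s_j+\kappa_0)^2N_0}$$
uniformly in $j$. The claim follows from (4) and (13). ∎
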